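# How Many Closed-Loop Steps Does a POMDP Need? A Sharp Law for Weak Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for partially observable Markov decision processes (POMDPs) can act open-loop when individual observations are worth little. Existing guarantees charge a loss for each such step and leave open how many closed-loop steps are needed. We determine this number up to logarithmic factors, with no assumption on the dynamics. Suppose there are $n$ hidden states, the horizon is $D$, and each observation has log-likelihood ratios at most $\delta$. Let $H=\max(1,\delta^2D)$. We prove that $\tilde O(n^3H^4/\varepsilon^6)$ evenly spaced closed-loop steps suffice for $\varepsilon$-optimality, provided that skipped observations are read later. The bound has no other dependence on the horizon and none on the numbers of actions and observations. All three exponents are optimal, even for agents that monitor every observation and choose when to replan.

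## Introduction

An agent that cannot see its state must decide how often to let observations change its behavior. Each such occasion adds a level of observation branching to its policy tree. Laouar, Ho, and Sunberg (2026) reduce this branching by acting open-loop wherever the value of information (VOI) is low, and they ask which POMDP structures favor this approach. Their regret bound accumulates a loss over the open-loop steps. It does not limit the number of closed-loop steps that remain.

A basic source of low VOI is a sensor that reports often but says little each time. Take a quantized signal in white noise, sampled increasingly fast over a fixed period. The strength $\delta$ of one reading tends to zero, while the total information $H\approx\delta^2D$ stays fixed. Summing one-step losses gives $\delta D\approx\sqrt{HD}$, which diverges. Ignoring the sensor altogether can lose a constant. The question is whether a bounded number of closed-loop steps is enough, even when the hidden state changes arbitrarily fast.

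We show that it is, and that the worst-case number is
$$\tilde\Theta\big(n^3H^4/\varepsilon^6\big).$$
For the upper bound, we transform any policy into one that imagines its next observations, acts on them, and later corrects its memory with the real ones. For the lower bound, we build hidden dynamics that amplify the small advantage of an immediate response.

## Related Work

Meuleau and Smith (2003) optimize plans with a prescribed number of branch points. Flaspohler, Roy, and Fisher (2020) and Laouar, Ho, and Sunberg (2026) select open-loop steps by thresholding VOI. Wei (2024) bounds the open-loop gap through information gain, and Kong and Indelman (2026) give certificates for skipping replanning. These works do not bound in advance how many closed-loop steps a POMDP requires.

Batched bandits and experiments (Perchet et al. 2016; Che and Namkoong 2023) limit feedback about a fixed unknown parameter. For controlled diffusions, Krylov (1999) and Jakobsen, Picarelli, and Reisinger (2019) bound the loss of piecewise constant policies using regularity of the coefficients. Our hidden state is controlled and random, and its kernels need no regularity.

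The closest mathematical precedent is the coin problem for bounded-width programs (Brody and Verbin 2010). Braverman, Garg, and Zamir (2021) found its cube-root threshold. Our Lemma 2 is an analogue in which an observer with unlimited memory also controls the program. Our lower bound adapts their recursion without a memory stack.

Lemma 1 combines Hermite unbiased estimation (see Cai and Low 2011) with the repair of signed kernels (see Lou, Bresler, and Pananjady 2024). Borrowing a resource and then restoring it parallels catalysis in quantum information (Åberg 2014). Our memory registers use the binary indexing of Fenwick (1994).

## Partially Observable Markov Decision Processes

Actions and observations belong to finite sets, and the hidden state belongs to $[n]=\{1,\dots,n\}$. At step $t=1,\dots,D$, the agent chooses $a_t$, and then
$$s_t\sim\mathcal T(\cdot\mid s_{t-1},a_{1:t}),\qquad o_t\sim\mathcal Z(\cdot\mid s_t,a_{1:t}).$$
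The payoff is $r(s_D,a_{1:D})\in[0,1]$. The *regret* of a policy is its shortfall from the optimal expected payoff under the initial belief.

We allow the kernels to depend on all past actions, and call $n$ the *width*. This covers every POMDP with $n$ states. After relabeling, it also covers every POMDP whose open-loop beliefs have support size at most $n$.

Additive rewards with discount $\gamma$ require two extra absorbing states. Rescale the rewards to $[0,1]$. At a random step $t$, with probability proportional to $\gamma^{t-1}$, move to a winning state with probability equal to the current reward, and otherwise to a losing state. Give both the sensor law of state 1. The probability of winning is then the normalized return.

The sensor has *strength* $\delta$ if
$$\mathcal Z(o\mid s,a_{1:t})\le e^\delta\,\mathcal Z(o\mid s',a_{1:t})\quad\text{for all }o,s,s',a_{1:t}.$$
Throughout, $H\ge1$ is an upper bound on $\delta^2D$.

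## Deferred Observations for POMDPs

### Looks and Revisions

A *$k$-look policy* divides the horizon into consecutive batches of $\lceil D/k\rceil$ steps. It chooses all actions of a batch at the start of that batch, using earlier observations and private randomness.

Our lower bounds allow more. A policy may hold a planned action sequence, monitor every observation, and replace the plan at any time. Each replacement is a *revision*. A $k$-look policy makes fewer than $k$ revisions.

Both classes retain skipped observations, whereas the open-loop backup of Laouar, Ho, and Sunberg discards them. Their $\kappa$-adaptive value uses that backup whenever it is within a fraction $\kappa$ of the closed-loop backup. Retaining the observations turns out to be essential.

**Proposition 1.** *For $D\ge4$, there is a two-state POMDP with $H=9$ whose optimal value tends to a limit above $0.84$, but in which reading only $k$ observations gives value at most $1/2+\sqrt{k/D}$. Its $\kappa$-adaptive value is $1/2$ whenever $D\ge\kappa^{-2}$.*

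*Proof.* The state is a fixed fair sign, which the last action must guess. Each observation is a sign whose mean is $\mu=D^{-1/2}$ times the state. The central limit theorem gives the optimal value. Each reading contributes at most $3\mu^2$ to the KL divergence between the two states, so Pinsker's inequality gives the second claim.

By backward induction, the adaptive value at belief $b$ is $\max(b,1-b)$. Indeed, the closed-loop backup of this function is $\max(b,1-b,(1+\mu)/2)$, so the open-loop backup is selected when $\mu\le\kappa$. ∎

The parameter $H$ also cannot be replaced by mutual information.

**Proposition 2.** *For $D\ge2$, there is a four-state POMDP with total expected information gain at most $\ln2$ under every policy, in which at most $(D-2)/4$ revisions leave regret at least $1/8$.*

*Proof.* The states are calm, left, right, and dead, and the payoff is survival. Start in calm. In left or right, the next action must name the state, or the agent dies. A surviving agent moves to left or right with probability $1/(2D)$ each, and otherwise to calm. The sensor reports left and right truthfully, and reports a fair coin elsewhere. Each reading therefore carries at most $(\ln2)/D$ information.

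Copying the last observation has value 1. Under any policy the observations are independent and fair. With $k$ revisions, the number $M$ of mismatches thus satisfies $\mathbb EM\ge(D-1)/2-k\ge D/4$. The value is $\mathbb E(1-1/D)^M\le1-\mathbb EM/(2D)\le7/8$. ∎

### Bounded Suboptimality

**Theorem 1 (Upper bound).** *Consider a POMDP of width $n$ with $\delta^2D\le H$. For every policy $\pi$ and integer $k\ge1$, there is a $k$-look policy $\pi'$ such that, from every initial state, the laws of $(a_{1:D},s_D)$ under $\pi$ and $\pi'$ are within total variation distance*
$$C\sqrt n\,H^{2/3}k^{-1/6}\ln^4(2k),$$
*where $C$ is an absolute constant. In particular, $\tilde O(n^3H^4/\varepsilon^6)$ looks suffice for regret $\varepsilon$.*

**Theorem 2 (Lower bound).** *For every $q\ge1$ there is $c>0$ with the following property. Let $n\ge1/c$, $H\ge1$, and $0<\varepsilon\le1$, with $H/\varepsilon\le n^q$. There is a POMDP of width at most $n$, with $\delta^2D\le H$, in which every policy making at most*
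$$\frac{c\,n^3H^4}{\varepsilon^6\ln^7n}$$
*revisions in expectation has regret at least $c\,\varepsilon/\sqrt{\ln n}$.*

Complete proofs follow the references.

## POMDP Planning with Deferred Observations

We now construct $\pi'$. By conditioning on its random seed, we may take $\pi$ to be deterministic. We may also assume $k<D$ and $\delta^2=H/D$. Set
$$\tau=\lceil D/k\rceil,\qquad m=\lceil4\log_2(2k)\rceil,\qquad \eta=256\,m^5n\tau\delta^2.$$
Then $1/k\le\eta\le512m^5nH/k$. If $\eta>1/2$, the bound in Theorem 1 exceeds 1 for a suitable $C$. Otherwise, let $K\ge0$ be the largest integer with $2^K\eta\le1/2$.

A *batch* has $\tau$ steps, a *segment* has $n$ batches, and an *epoch* has $2^K$ segments. An epoch has at most $\delta^{-2}\le D$ steps, so $n2^K\le k$ and $K+1\le m$. Pad the last epoch with steps that neither move nor reveal the state.

### Innovation Representation

Within an epoch, let $c_j$ be the state at the start of segment $j\in\{0,\dots,2^K-1\}$. Let $P_{i,j}$ be the transition matrix from the start of segment $i$ to the start of segment $j$ under the actions taken.

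For $j>0$, obtain $j^-$ by clearing the lowest nonzero binary digit of $j$. The position of that digit, counted from zero, is the *level* of $j$. Let $\mathcal C(j)=\{j,j^-,j^{--},\dots,0\}$, a set of size at most $K+1$. With $e_s$ the standard basis vectors, define the *innovations*
$$\iota_0=e_{c_0},\qquad \iota_j=e_{c_j}-P_{j^-,j}^{\top}e_{c_{j^-}}.$$
They satisfy $|\iota_j|^2\le2$ and, by telescoping,
$$e_{c_j}=\sum_{i\in\mathcal C(j)}P_{i,j}^{\top}\iota_i.\tag{1}$$

For a step $t$ in segment $j$, define the *frozen sensor* $\bar{\mathcal Z}(\cdot\mid c,a_{1:t})$ by averaging $\mathcal Z(\cdot\mid s_t,a_{1:t})$ over the chain started at $c_j=c$ and driven by the given actions. Let $Q=\mathcal Z(\cdot\mid1,a_{1:t})$. Both $\mathcal Z$ and $\bar{\mathcal Z}$ are within a factor $e^{\pm\delta}$ of $Q$. We restrict observations to its support.

An observation history $u$ ending just before step $t$ determines $a_{1:t}$ through $\pi$. It therefore determines kernels $Q_u$ and $\bar{\mathcal Z}_u$. Let $\ell_u(o)\in\mathbb R^n$ have entries $\ln(\bar{\mathcal Z}_u(o\mid c)/Q_u(o))$, centered to have mean zero under $Q_u$. Define
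$$x_u(o)=\eta^{-1/2}\big(P_{i,j}\ell_u(o)\big)_{i\in\mathcal C(j)},\qquad z=\sqrt\eta\,(\iota_i)_{i\in\mathcal C(j)}.$$
The entries of $\ell_u$ have magnitude at most $2\delta$. Together with (1), this gives
$$|x_u(o)|\le\frac1{8m^2\sqrt\tau},\qquad |z|\le1,\qquad \bar{\mathcal Z}_u(o\mid c_j)\propto Q_u(o)e^{\langle z,x_u(o)\rangle}.\tag{2}$$

### The Deferred Policy

The policy maintains an imagined history $\hat h$, initially empty. Lemma 1 below supplies a kernel $\mathcal K$ for the tree of length-$\tau$ continuations of $\hat h$, with edge laws $Q_u$ and edge vectors $x_u$.

> **Algorithm 1: One epoch of $\pi'$**
>
> For $j=0,\dots,2^K-1$, draw a fresh register $X_j\sim\mathcal N(0,I_n)$, and repeat the following $n$ times.
>
> 1. Set $X=(X_i)_{i\in\mathcal C(j)}$ and draw $(\hat o_1,\dots,\hat o_\tau)\sim\mathcal K(\cdot\mid X)$.
> 2. With $u_t=\hat h\hat o_1\cdots\hat o_{t-1}$, execute $\pi(u_1),\dots,\pi(u_\tau)$ open-loop.
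> 3. Read the real observations $o_1,\dots,o_\tau$.
> 4. Replace the registers in $X$ by $X+\sum_t\big(x_{u_t}(o_t)-x_{u_t}(\hat o_t)\big)$.
> 5. Append $\hat o_1,\dots,\hat o_\tau$ to $\hat h$.

This is a $k$-look policy. It would imitate $\pi$ almost exactly if the sensor were frozen and each new register were a *hint* drawn from $\mathcal N(\sqrt\eta\,\iota_j,I_n)$. Apart from hint 0, both changes average to zero, to first order, given an earlier hidden state. The proof shows that a system of width $n$ can accumulate $N$ such changes only at rate $(nN)^{1/3}$.

## Conclusion

Width and total sensor information determine the worst-case number of closed-loop steps, whatever the dynamics. The bound is informative when $H$ is small relative to $D$. It concerns the structure of near-optimal policies, and we make no claim about the time needed to find them. Our lower bound attains the exponents of $n$ and $H$ with models that remember past actions. Whether those two exponents improve when $n$ counts the entire state space remains open.

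## Proof of Theorem 1

Write $\mathrm{Hel}(P,P')=\|\sqrt p-\sqrt{p'}\|_2$, so that $\mathrm{TV}\le\mathrm{Hel}\le\sqrt{2\,\mathrm{TV}}$. We use two standard inequalities, both for $p\ge2$.

- **Hypercontractivity** (Janson 1997). A linear combination of Hermite polynomials of total degree $j$ has Gaussian $L^p$ norm at most $(p-1)^{j/2}$ times its $L^2$ norm.
- **Burkholder's inequality** (Burkholder 1973). Martingale differences satisfy $\|\sum_i\xi_i\|_p^2\le C_p\sum_i\|\xi_i\|_p^2$.

### Exchanging Imagined and Real Observations

Consider a finite tree of depth $\tau$. Each internal node $u$ has a law $Q_u$ on its outgoing edges, and edge vectors $x_u(o)$ with mean zero under $Q_u$. Let $Q_u^z(o)\propto Q_u(o)e^{\langle z,x_u(o)\rangle}$, and let $P_z$ be the resulting law of the leaf.

For a leaf $\omega$, let $S_\omega$ be the sum of the vectors along its path. Given $\omega$, draw fresh independent $o_u\sim Q_u^z$ at the internal nodes of that path, and put $\tilde S=\sum_ux_u(o_u)$.

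**Lemma 1 (Exchange).** *Let $m\ge2$ be an integer, and suppose $|x_u(o)|\le1/(8m^2\sqrt\tau)$. There is a Markov kernel $\mathcal K$ such that the following holds for all $|z|\le1$. If $X\sim\mathcal N(z,I)$ and $\omega\sim\mathcal K(\cdot\mid X)$, then the law of $(\omega,X-S_\omega+\tilde S)$ is within total variation $C2^{-m/2}$ of $P_z\otimes\mathcal N(z,I)$.*

*Proof.* Until Step 5, take $z=0$ in all expectations.

**Step 1: Moments.** We follow Pinelis (1994). For $\beta=8m^2$, the Hessian of $y\mapsto\cosh(\beta|y|)$ is at most $\beta^2\cosh(\beta|y|)I$. Since $\beta|x_u|\le\tau^{-1/2}$, each centered increment multiplies its expectation by at most $1+e/(2\tau)$. Hence
$$\mathbb Ee^{\beta|S_\omega|}\le8,\qquad\mathbb E[e^{\beta|\tilde S|}\mid\omega]\le8.\tag{3}$$

**Step 2: Power series.** For $F(y)=\sum_j\langle F_j,y^{\otimes j}\rangle$ with symmetric tensors $F_j$, put $\|F\|=\sum_jr^j|F_j|$. Here $r=2m$ and $|\cdot|$ is the Euclidean norm. The norm $\|\cdot\|$ is submultiplicative. With $\varphi$ the standard Gaussian density, define
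$$\Phi F=\sum_{j\le m}\langle F_j,(-\nabla)^{\otimes j}\rangle\varphi.$$
The $j$th term is $\varphi$ times a combination of degree-$j$ Hermite polynomials with Gaussian $L^2$ norm $\sqrt{j!}\,|F_j|$. Hypercontractivity gives
$$\|\Phi F/\varphi\|_{L^m(\varphi)}\le\|F\|.\tag{4}$$

Let $E_s(y)=e^{\langle s,y\rangle}$ and $T_sf=f(\cdot-s)$. Expand the translate of the $j$th term of $\Phi F$ to order $m-j$. The Taylor polynomials sum to $\Phi(E_sF)$. With $i=m+1-j$, the $j$th remainder has $L^1$ norm at most $\sqrt{(m+1)!}\,|F_j||s|^i/i!$. Since $\sqrt{(m+1)!}\le m^{m+1}$, summing gives
$$\|T_s\Phi F-\Phi(E_sF)\|_{L^1}\le2^{-m}e^{r|s|}\|F\|.\tag{5}$$

**Step 3: The kernel.** Let $M_u=\sum_oQ_u(o)E_{x_u(o)}$. Let $L_\omega=E_{S_\omega}/\prod_uM_u$, with the product taken along the path. Then $L_\omega(z)=P_z(\omega)/P_0(\omega)$ and $\sum_\omega P_0(\omega)L_\omega=1$.

Centering gives $\|M_u-1\|\le1/(16m^2\tau)$, so $\|1/M_u-1\|\le1/(8m^2\tau)$. Consequently,
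$$1+\|L_\omega-1\|\le e^{r|S_\omega|+1/m}.\tag{6}$$

The signed weights $\mathcal K^\circ(\omega\mid X)=P_0(\omega)\Phi L_\omega(X)/\varphi(X)$ sum to one. We have $\max(-y,0)\le|y-1|^m$ and $e^y-1\le e^{2y}/4$. By (3), (4), and (6), the expected negative mass of $\mathcal K^\circ$ is therefore at most
$$\mathbb E_{P_0}\|L_\omega-1\|^m\le4^{-m}e^2\,\mathbb E_{P_0}e^{4m^2|S_\omega|}\le C4^{-m}.$$
Let $\mathcal K$ be the normalized positive part of $\mathcal K^\circ$. This changes the joint signed law of $(X,\omega)$ by at most $C4^{-m}$ in $L^1$.

**Step 4: The case $z=0$.** Put $X'=X-S_\omega+\tilde S$. Under $\mathcal K^\circ$, the signed density of $(\omega,X')$ is
$$P_0(\omega)\,\mathbb E[T_{\tilde S-S_\omega}\Phi L_\omega\mid\omega].$$
By independence of the fresh draws,
$$\mathbb E[E_{\tilde S-S_\omega}\mid\omega]\,L_\omega=\Big(\prod_uM_u\Big)E_{-S_\omega}L_\omega=1.$$
By (5), (6), and (3), the density is thus within
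$$C2^{-m}\,\mathbb E_{P_0}e^{r|\tilde S|+2r|S_\omega|}\le C2^{-m}$$
of $P_0(\omega)\varphi$ in $L^1$. By Step 3, the same holds under $\mathcal K$.

**Step 5: General $z$.** Let $\mu_z$ be the actual law of $(\omega,X')$, and let $\nu_z$ be the target. Tilting $X$ and the fresh draws shows that
$$\frac{d\mu_z}{d\mu_0}=\frac{d\nu_z}{d\nu_0}=W:=L_\omega(z)e^{\langle z,X'\rangle-|z|^2/2}.$$
Jensen's inequality gives $M_u(z)\ge1$, so $\int W^2d\nu_0\le e\,\mathbb E_{P_0}e^{2|S_\omega|}\le8e$. By Cauchy–Schwarz,
$$\mathrm{TV}(\mu_z,\nu_z)=\int W\,d(\nu_0-\mu_0)_+\le\sqrt{8e\,\mathrm{TV}(\mu_0,\nu_0)}\le C2^{-m/2}.\qquad∎$$

### Bounding the Effect of Innovations

Consider a process of $N$ blocks with a fixed initial condition. A block starts with visible history $h$ and hidden state $s\in[n]$. Its *reference law* first draws visible data $\omega$ from a law that does not depend on $s$. It then draws hidden data, including the next state $s^+\in[n]$, given $(h,s,\omega)$. The next block starts at $(h\omega,s^+)$.

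Two models have positive block densities $W_0,W_1$ with respect to this law.

**Lemma 2 (Innovations).** *Suppose that, under the reference law from every $(h,s)$ and for $i=0,1$,*
$$\|W_i-1\|_4\le C_0/\sqrt N,\qquad\|1/W_i\|_4\le C_0,\tag{7}$$
$$\|W_1-W_0\|_6\le\zeta,\qquad\big\|\mathbb E[W_1-W_0\mid\omega]\big\|_4\le\zeta/\sqrt N.\tag{8}$$
*Then the two laws of the final pair $(h_N,s_N)$ are within Hellinger distance $C\zeta(nN)^{1/3}$, where $C$ depends only on $C_0$.*

*Proof.* **Step 1: Interpolation.** Use the density $W_\lambda=(1-\lambda)W_0+\lambda W_1$ in every block. By convexity, both $W_\lambda$ and its reference conditional mean given $\omega$ satisfy (7).

From now on, expectations refer to model $\lambda$. Let $\sigma=(W_1-W_0)/W_\lambda$, and let $p_s$ be the density of $\omega$ given $(h,s)$. Cauchy–Schwarz under the reference law gives, conditionally on $(h,s)$,
$$\|\sigma\|_3\le C\zeta,\qquad\|\mathbb E[\sigma\mid\omega]\|_2\le\frac{C\zeta}{\sqrt N},\qquad\chi^2(p_s\|p_{s'})\le\nu:=\frac CN.\tag{9}$$

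Fix a bounded function $g(h_N,s_N)$ with standard deviation $v$. For a given block, let $\alpha_s=\mathbb E[g\mid h,s]$, and let $Y$ be the corresponding conditional mean at $(h\omega,s^+)$. Let $Y'$ be a conditionally independent copy of $Y$ given $(h,s,\omega)$. Define
$$q_s=\mathbb E[(Y-\alpha_s)^2\mid h,s],\qquad\Delta_s=\mathbb E[|Y-Y'|\mid h,s],\qquad b_s=\mathbb P(s\mid h).$$
Orthogonality of martingale increments gives
$$\sum_{\text{blocks}}\mathbb E\sum_sb_sq_s=v^2.\tag{10}$$

Differentiating the product of the block densities gives
$$\frac d{d\lambda}\mathbb Eg=\sum_{\text{blocks}}\mathbb E[\sigma(Y-\alpha_s)].$$
Split $Y-\alpha_s=(Y-Y')+(Y'-\alpha_s)$. Cauchy–Schwarz gives $\|Y-Y'\|_{3/2}\le(4\Delta_sq_s)^{1/3}$. Against the second part, $\sigma$ can be replaced by $\mathbb E[\sigma\mid\omega]$. Thus (9) yields
$$\big|\mathbb E[\sigma(Y-\alpha_s)\mid h,s]\big|\le C\zeta\Big((\Delta_sq_s)^{1/3}+\sqrt{q_s/N}\Big).\tag{11}$$

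**Step 2: A potential.** Let
$$\Psi(h)=\sum_{s,s'}b_sb_{s'}|\alpha_s-\alpha_{s'}|.$$
At every block boundary, $0\le\mathbb E\Psi\le2v$. With $p=\sum_sb_sp_s$, Bayes' rule gives
$$\mathbb E[\Psi(h\omega)\mid h]=\sum_{s,s'}b_sb_{s'}\int\frac{p_sp_{s'}}p\,\mathbb E\big[|Y_s-Y'_{s'}|\,\big|\,\omega\big].$$
Here $Y_s,Y'_{s'}$ are drawn independently given $\omega$, from starting states $s,s'$.

Put $\chi_{ss'}=\int p_s(p_{s'}/p-1)^2$. Convexity gives $\chi^2(p_s\|p)\le\nu$. It follows that $\sum_{s,s'}b_sb_{s'}\chi_{ss'}\le\nu$ and, by Cauchy–Schwarz, $\int p_sp_{s'}/p\ge1-\nu$.

For $s\ne s'$, move the absolute value outside the integral. Since $Y_s-\alpha_s$ has mean zero under $p_s$, the integral is at least
$$(1-\nu)|\alpha_s-\alpha_{s'}|-\sqrt{\chi_{ss'}q_s}-\sqrt{\chi_{s's}q_{s'}}.$$
For $s=s'$, keep the absolute value inside. The integral is then at least $\Delta_s-2\sqrt{\chi_{ss}q_s}$. Therefore
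$$\mathbb E[\Psi(h\omega)\mid h]\ge(1-\nu)\Psi(h)+\sum_sb_s^2\Delta_s-2\sqrt{\nu\sum_sb_sq_s}.$$
Summing over blocks and using (10) and $N\nu\le C$ gives
$$\sum_{\text{blocks}}\mathbb E\sum_sb_s^2\Delta_s\le Cv.\tag{12}$$

**Step 3: Combining the bounds.** We have $b_s(\Delta_sq_s)^{1/3}=(b_s^2\Delta_s)^{1/3}(b_sq_s)^{1/3}$. Hölder's inequality with three equal exponents, together with (10) and (12), gives
$$\sum_{\text{blocks}}\mathbb E\sum_sb_s(\Delta_sq_s)^{1/3}\le(Cv)^{1/3}(v^2)^{1/3}(nN)^{1/3}.$$
The second terms in (11) sum to at most $C\zeta v$. Hence $|\frac d{d\lambda}\mathbb Eg|\le C\zeta(nN)^{1/3}v$ for every bounded $g$.

Let $f_\lambda$ be the density of the final pair. By $L^2$ duality, $\|\partial_\lambda\sqrt{f_\lambda}\|_2\le C\zeta(nN)^{1/3}$. Integrating over $\lambda\in[0,1]$ proves the lemma. ∎

### Completing the Proof of Theorem 1

Fix an epoch, its initial state, and the history from which $\pi$ continues. The *outcome* of the epoch is its final state together with the real history under $\pi$, or the imagined history under $\pi'$. When applying Lemma 2 we fix the policy's private randomness. The bounds are uniform in this randomness, so they persist after averaging.

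**Likelihood ratios.** In the reference law, readings are drawn from $Q$ and hints from $\mathcal N(0,I_n)$. Given the visible data, the hidden path is then the Markov chain driven by the realized actions.

Every density we consider is a product $U=\prod_i(1+f_i)$, where the $f_i$ are martingale differences. There are two kinds of factor.

- A reading contributes a factor in $[e^{-\delta},e^\delta]$. Assign it size $d_i=\delta$.
- A hint $X$ with mean $y$ contributes $e^{\langle y,X\rangle-|y|^2/2}$. Assign it size $d_i=\sqrt\eta$. It satisfies $\|f_i-\langle y,X\rangle\|_p\le C_p\eta$.

In both cases, conditionally on the past, $\|f_i\|_p\le C_pd_i$ and $\mathbb E(1+f_i)^{\pm p}\le1+C_pd_i^2$. If $\sum_id_i^2\le B\le1$, then
$$\|U^{\pm1}\|_p\le C_p,\qquad\|U-1\|_p\le C_p\sqrt B,\qquad\Big\|U-1-\sum_if_i\Big\|_p\le C_pB.\tag{13}$$
The first bound follows by successive conditioning. The other two follow from Burkholder's inequality applied to $\sum_iU_{i-1}f_i$ and $\sum_i(U_{i-1}-1)f_i$, where $U_i$ are the partial products.

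**Freezing the sensor.** Take any policy without hints, and use the $N=2^K$ segments as blocks. Let $W_1$ correspond to the true sensor and $W_0$ to the frozen one. Each block has $B=n\tau\delta^2\le\eta\le1/N$.

By the definition of $\bar{\mathcal Z}$, the linear terms $\sum_if_i$ of the two densities have the same reference mean given $\omega$. Thus (13) gives (7) and (8) with $\zeta=C\sqrt\eta$. By Lemma 2, freezing changes the outcome by Hellinger distance at most
$$C\sqrt\eta\,(n2^K)^{1/3}.\tag{14}$$
This applies to both $\pi$ and $\pi'$.

**Imitation with hints.** Run Algorithm 1 with the frozen sensor, initializing each $X_j$ by its hint. Consider the following ideal law. The imagined history and hidden path are distributed as under $\pi$ with the frozen sensor. Given both, the existing registers are independent with laws $\mathcal N(\sqrt\eta\,\iota_i,I_n)$.

Creating a register preserves this law. By (2) and Lemma 1, one batch preserves it up to total variation $C2^{-m/2}$. Here we use that the new hidden transitions depend on the batch only through its actions, which the imagined history determines.

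There are at most $k$ batches. The outcome is therefore within Hellinger distance $C\sqrt k\,2^{-m/4}\le C\sqrt\eta$ of the outcome of $\pi$ with the frozen sensor.

**Removing the hints.** Replacing hint 0 by standard Gaussian noise costs at most $\sqrt\eta$. Replace the other hints one level at a time, from level $K-1$ down to level 0.

At level $l$, use the $N=2^{K-l-1}$ aligned blocks of $2^{l+1}$ segments. Each contains one hint $j$ of level $l$, and starts at segment $j^-$. All remaining hints and frozen readings depend only on hidden states within their own block, so Lemma 2 applies. Each block has $B\le2^{l+2}\eta\le1/N$, which gives (7).

If $1+f$ is the factor of hint $j$, with initial value $X_j$, then
$$W_1-W_0=W_0f=(W_0-1)f+\big(f-\sqrt\eta\langle\iota_j,X_j\rangle\big)+\sqrt\eta\langle\iota_j,X_j\rangle.$$
The whole expression has $L^6$ norm at most $C\sqrt\eta$. The first two terms have $L^4$ norm at most $C\sqrt{\eta/N}$. The last has reference mean zero given $\omega$, by the definition of $\iota_j$.

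Thus (8) holds with $\zeta=C\sqrt\eta$, and level $l$ costs at most $C\sqrt\eta\,(n2^{K-l-1})^{1/3}$. These costs sum to at most a constant times (14).

**Combining epochs.** By the triangle inequality, the outcomes of $\pi$ and $\pi'$ with the true sensor are within Hellinger distance $Cn^{1/3}\eta^{1/6}$. This holds uniformly in the initial state and history.

Under either policy, successive outcomes form a Markov chain. Multiplying the lower bounds on the Hellinger affinities shows that the squared error bounds add. Since $2^K>1/(4\eta)$, the number of epochs is at most $2D/(n\tau2^K)\le Cm^5H$. The total variation distance is therefore at most
$$C\sqrt{m^5H}\;n^{1/3}\eta^{1/6}\le Cm^{10/3}\sqrt n\,H^{2/3}k^{-1/6}.$$
Under both policies, the actions are the same function of the history in the outcome. This proves the theorem. ∎

## Proof of Theorem 2

Fix a depth $d\ge1$. Constants below may depend on $d$. Let $R$ be a power of two, and let $w,M$ be positive integers with $M\le w^d$. Set
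$$D_0=R^3(16w^3)^d,\qquad\mu^2=\frac1{C_1D_0\ln D_0},\qquad A=\mu R^{3/2}w^d,$$
where $C_1$ is a large absolute constant. Thus $A^2=1/(C_1(16w)^d\ln D_0)$. We will choose a small constant $\theta>0$ depending on $d$, and assume that $D_0$ is sufficiently large. The constants in Lemma 3 do not depend on $\theta$.

For $N$ independent signs of mean $\xi\ge0$, with sum $\Sigma$, and for $\phi>0$,
$$\tfrac14N\phi\xi\le\mathbb E\sin(\phi\Sigma)\le2N\phi\xi\qquad\text{if }N\phi^2\le1\text{ and }N\phi\xi\le1.\tag{15}$$
Indeed, $(\cos\phi+i\xi\sin\phi)^N$ has modulus in $[1/2,1]$ and argument between $\frac\pi4N\phi\xi$ and $\frac\pi2N\phi\xi$.

### Constructing One Trial

**Counters.** A counter of size $u$ stores $c\in\mathbb Z_{16u}$. With $\phi=\pi/(8u)$, it starts from the law $(1+\cos\phi c)/(16u)$, adds $u^2$ input signs, and outputs a sign of mean $\sin\phi c$.

The initial law has $\mathbb Ee^{i\phi c}=1/2$. By (15), independent inputs of mean $\xi\in[0,1/u]$ give an output mean between $u\xi/21$ and $u\xi$. With fair inputs, each stored value always has probability at most $1/(8u)$.

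Level 0 is a counter of size $R$, whose inputs we call *coins*. Each level $1,\dots,d$ is a counter of size $w$, whose inputs come from fresh runs of the level below. A *trial* is one run of level $d$.

**Avoiding a stack.** For each input to an upper counter, reserve $16w$ consecutive time intervals, one for each stored value. The lower counter runs only in the interval matching the stored value. During that run the clock identifies the value, so the hidden state need not store it. In the other intervals the counter waits, storing its value and whether it has received this input.

The hidden state is thus either waiting at one upper level or *active* at level 0. A trial has $D_0/R$ slots for coins, each lasting $R$ steps.

**Coins.** Choose a multiset $\mathcal Y\subset\{\pm1\}^R$, closed under negation, whose uniform law satisfies $|\mathbb Ey_iy_j|\le\theta$ for $i\ne j$. Random sampling and Hoeffding's inequality give such a multiset of size $O(\theta^{-2}\ln2R)$. Let $\chi_i(c)$ be entry $(i,c\bmod R)$ of a Hadamard matrix. These functions are orthonormal for uniform $c$.

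In an active slot with counter value $c$, draw a fresh hidden $y\in\mathcal Y$. The $i$th observation is a sign $o_i$ of mean $\mu y_i\chi_i(c)$. Write $a_i\in\{\pm1\}$ for the action immediately following it. The coin is a sign of mean $\sin v$, where
$$v=\frac\theta{\sqrt R}\sum_{i=1}^Ra_iy_i\chi_i(c).$$
While the state is waiting, observations are fair. The sensor has strength $3\mu$, and the width is $O(w+\theta^{-2}R\ln2R)$.

**Lemma 3.** *Let $Z$ be the output of a trial. Copying each observation gives $c\theta A\le\mathbb EZ\le A$. A policy making $k_0$ revisions in expectation satisfies*
$$|\mathbb EZ|\le C\theta A\big(\sqrt\theta+k_0/D_0\big).$$

*Proof.* Under copying, the terms $a_iy_i\chi_i(c)$ are independent signs of mean $\mu$. Applying (15) to the coin, and then to each counter, proves the first claim.

For the second claim, consider the expected output from the current state if all future coins were fair. This quantity initially has mean zero. It is affine in the current coin, with slope of magnitude at most $1/(Rw^d)$, because each level contributes a factor of at most its angle $\phi$. Let $h$ be the visible history at the start of a slot, including the policy's seed. Let $\xi(h,c)$ be the coin's conditional mean if the slot is active. Telescoping gives
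$$|\mathbb EZ|\le\frac1{Rw^d}\sum_{\text{slots}}\mathbb E\big[\mathbf 1_{\text{active}}|\xi(h,c)|\big].\tag{16}$$

Let $\mathbb E_0$ refer to the model in which all observations are fair. There, the symmetry $y\mapsto-y$ makes each coin fair, even given the visible history. The counter state is therefore independent of $h$. It is active with a given value $c$ with probability at most $(8w)^{-d}/(8R)$.

By Azuma's inequality and the choice of $C_1$, the likelihood ratio between the two models at any given time lies in $[1/2,2]$, except with probability $D_0^{-10}$ under either model. Hence (16) gives
$$|\mathbb EZ|\le\frac C{Rw^{2d}}\sum_{\text{slots}}\mathbb E_0\operatorname{avg}_c|\xi(h,c)|+D_0^{-9},\tag{17}$$
where $\operatorname{avg}_c$ is the uniform average.

Fix $h$ and put $G=\mu\sum_io_iy_i\chi_i(c)$. The slot's likelihood ratio is $1+G$ plus a remainder of $L^2$ norm at most $C\mu^2R$. Also $\mathbb E_0\sin v=0$. Thus
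$$\xi(h,c)=\mathbb E_0[Gv]+\mathbb E_0[G(\sin v-v)]+O(\mu^2R).$$

We have $|\sin v-v|\le2|v|^{3/2}$, $\operatorname{avg}_cv^2=\theta^2$, and $\|G\|_4\le C\mu\sqrt R$. By Hölder's inequality, the second term has average absolute value at most $C\theta^{3/2}\mu\sqrt R$. For large $D_0$, so does the third. The first term is
$$\mathbb E_0[Gv]=\frac{\theta\mu}{\sqrt R}\sum_{i,j}\mathbb E_0[a_io_j]\,\mathbb E[y_iy_j]\,\chi_i(c)\chi_j(c).$$

For each $i$, Bessel's inequality gives $\sum_j\mathbb E_0[a_io_j]^2\le1$. By orthonormality, the sum over $j\ne i$ has root mean square at most $\theta$ over $c$.

For $j=i$, the action planned before $o_i$ is independent of $o_i$. Hence $|\mathbb E_0[a_io_i]|$ is at most twice the probability of a revision after $o_i$. Writing $k_h$ for the slot's expected number of revisions under $\mathbb E_0$, we obtain
$$\operatorname{avg}_c|\xi(h,c)|\le C\theta\mu\sqrt R\,\big(\sqrt\theta+k_h/R\big).$$

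The likelihood ratio bound also gives $\sum_{\text{slots}}\mathbb E_0k_h\le2k_0+D_0^{-9}$. Substituting into (17), and absorbing the terms of order $D_0^{-9}$, proves the lemma. ∎

### Completing the Proof of Theorem 2

Run $M$ trials, with outputs $Z_1,\dots,Z_M$. After each trial $j<M$, emit $\lceil C\mu^{-2}\ln D_0\rceil$ independent signs of mean $\mu Z_j$, and require the agent to report $Z_j$. A wrong report sets a permanent hidden flag. The payoff is zero if the flag is set, and otherwise
$$\frac12+\frac12\sin\Big(M^{-1/2}\sum_jZ_j\Big).$$
This is a function of the reports, the flag, and $Z_M$, so the width grows by only a constant factor. For $\delta=3\mu$, the total information satisfies
$$\delta^2D\le\tfrac12+C(M-1)\ln D_0.$$

Copying and reporting by majority makes each report wrong with probability at most $D_0^{-10}$. Since $\sqrt MA\le1$, Lemma 3 and (15) show that this policy has value at least $1/2+c\theta\sqrt MA$.

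Now take any policy with at most $k$ revisions in expectation. Ignoring the flag can only increase its payoff. Telescope over trials as in (16), and apply Lemma 3 conditionally on the past. The value is at most
$$\frac12+\frac1{2\sqrt M}\sum_j\mathbb E\big|\mathbb E[Z_j\mid\text{past}]\big|\le\frac12+C\theta\sqrt MA\Big(\sqrt\theta+\frac k{MD_0}\Big).$$
Fix $\theta$ sufficiently small. Then, for a suitable $c>0$,
$$k\le cMR^3w^{3d}\quad\Longrightarrow\quad\text{regret}\ge c\sqrt{\frac M{w^d\ln D_0}}.\tag{18}$$

Finally, let $C_2$ be a large constant depending on $q$, and choose
$$d=\lceil4q\rceil,\qquad M=\Big\lceil\frac H{C_2\ln n}\Big\rceil,\qquad w=\big\lceil(M/\varepsilon^2)^{1/d}\big\rceil.$$
Let $R$ be the largest power of two not exceeding $n/(C_2\ln n)$. Then $w=O(\sqrt n)$, $\ln D_0=\Theta(\ln n)$, and $M/\varepsilon^2\le w^d\le2^dM/\varepsilon^2$. For large $n$, the width is at most $n$ and $\delta^2D\le H$. Moreover,
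$$MR^3w^{3d}\ge\frac{R^3M^4}{\varepsilon^6}\ge\frac{c\,n^3H^4}{\varepsilon^6\ln^7n}.$$
The theorem follows from (18). ∎

**Remark.** For $R=M=1$, the kernels depend only on the time and the current action. In that case (18) gives regret $\Omega(k^{-1/6}/\sqrt{\ln k})$ with $H=1$ and $O(k^{1/(3d)})$ states. Since $d$ is arbitrary, the exponent $1/6$ cannot be improved for ordinary time-dependent POMDPs, even at the price of an arbitrary polynomial factor in the number of states.
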